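\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{A\arabic{ass}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\EE}[1]{\mathbb E\left[#1\right]}
\newcommand{\TTh}{\widetilde\theta}

\title{A Short Proof of the Regret Bound for\\ Deterministic Schedule Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\widetilde O(C\sqrt{C'T})$ Bayes regret bound of Theocharous, Wen, Abbasi-Yadkori and Vlassis for posterior sampling with a doubling schedule (DS-PSRL). One elementary inequality about two fixed MDPs, followed by a geometric sum, replaces the four lemmas of the original analysis. In particular, the posterior sampling lemma is not needed. The hypotheses are unchanged, and the leading term improves from order $\sqrt T\log T$ to order $\sqrt{T\log T}$. Separately, we give a short proof that the posterior concentrates in their sequential recommendation model.
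\end{abstract}

\section{Introduction}

Posterior sampling for reinforcement learning (PSRL) controls an unknown Markov decision process (MDP) by drawing a model from the posterior, acting optimally for it during an episode, and then drawing again \citep{Thompson,Strens}. Its Bayes regret is usually analyzed through the \emph{posterior sampling lemma}: at the moment of a draw, the sampled and true models have the same conditional law \citep{ORV}.

Without state resets, this lemma calls for care, because the length of an episode may depend on the model drawn. \citet{OV} found a gap in the analysis of lazy PSRL by \citet{AS}. \citet{Ouyang} obtained a bound for finite MDPs by limiting how quickly episodes may grow.

\citet{TWAV} draw only at times $1,2,4,\dots$, and call the resulting algorithm DS-PSRL. For Lipschitz dynamics and a concentrating posterior, they prove a $\widetilde O(\sqrt T)$ bound on general state and action spaces. Their proof uses four lemmas. The first is the posterior sampling lemma. The second decomposes the regret using imaginary transitions and indicators of policy switches. The third applies the Cauchy--Schwarz inequality across time, and the fourth reweights the resulting squared errors. The theorem is restated by \citet{Survey}, but we know of no other proof of it.

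Two later analyses are close to this one. \citet{Karbasi} treat vector parameters and Langevin sampling on the same schedule. They use an approximate posterior sampling lemma and assume that the average reward is Lipschitz. \citet{JJN} study partially observed MDPs. For finite, well separated parameter sets, they bound each doubling episode through the probability of drawing a wrong model, without the posterior sampling lemma. For general parameter sets they use the lemma and a different schedule.

We also bound each episode separately, using the following observation. Shape the loss of the true MDP by the differential value function of the sampled MDP. This changes the expected total loss by at most the span $H$ of that function. After shaping, each step of the sampled policy costs nearly the \emph{smallest loss available at any state and action}, so no policy can do much better. This argument concerns two fixed models and involves no prior. What remains is to sum a geometric series.

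The tools are classical. Shaping by a potential is due to \citet{Ng}; see \citet{DW} for the average reward case. Bounding the optimal average loss by Bellman residuals goes back at least to \citet{Odoni}, and deducing good control from good estimation at least to \citet{Mandl}. Our Lemma~\ref{lem:wrong} is a form of the simulation lemma \citep{KS}, of which average cost versions appear in \citet{OMR}, \citet{ZC} and \citet{ZSY}. We prove it in full and do not claim it as new. Our contribution is to show that it is all the DS-PSRL theorem requires.

Sections~\ref{sec:problem} and~\ref{sec:alg} give the setting and the theorem. Section~\ref{sec:analysis} and Appendix~\ref{app:wrong} contain the entire proof. Sections~\ref{sec:multi} and~\ref{sec:poi} give consequences and an application.

\section{Problem Formulation}
\label{sec:problem}

The setting is that of \citet{TWAV}. The state space $\cX$ and the action space $\cA$ may be infinite. The loss $\ell:\cX\times\cA\to\mathbb R$ and the transition kernels $P(\cdot\,|\,x,a,\theta)$, $\theta\in\Theta\subseteq\mathbb R$, are known. The true parameter $\theta_*$ is drawn from a known prior and is hidden. At time $t$ the learner sees $x_t$ and plays $a_t$. Given $\theta_*$ and everything so far, $x_{t+1}$ has law $P(\cdot\,|\,x_t,a_t,\theta_*)$. All maps are taken to be jointly measurable, and we write
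\[
P_\theta f(x,a)=\int_{\cX} f(y)\,P(dy\,|\,x,a,\theta).
\]

Let $\pi_\theta$ be the optimal policy used for model $\theta$, and let $J(\theta)$ be its long-run expected average loss in that model. The Bayes regret is
\begin{equation}
\label{eq:regret}
R_T=\EE{\sum_{t=1}^T\big(\ell(x_t,a_t)-J(\theta_*)\big)}.
\end{equation}

We keep the standing hypotheses of \citet[Sections 3 and 4]{TWAV}: the average cost Bellman equation holds with a differential value function $h_\theta:\cX\to[0,H]$, and $\pi_\theta$ attains its minimum. That is, for all $\theta$, $x$ and $a$,
\begin{equation}
\label{eq:bellman}
\ell(x,a)+P_\theta h_\theta(x,a)-h_\theta(x)\ \ge\ J(\theta),
\qquad\text{with equality if } a=\pi_\theta(x).
\end{equation}
Their weak communication assumption serves to supply this equation, and we make no other use of it. By \eqref{eq:bellman}, $J(\theta)$ lies within $H$ of both $\ell(x,\pi_\theta(x))$ and $\inf_a\ell(x,a)$. So when policies of the form $\pi_\theta$ are played, the summands in \eqref{eq:regret} are bounded by $3H$ in absolute value, and their expectations exist.

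\section{The Algorithm: Deterministic Schedule PSRL}
\label{sec:alg}

\begin{figure}[h]
\centering
\fbox{\parbox{11cm}{
For episodes $j=1,2,\dots$:
\begin{enumerate}
\item At time $2^{j-1}$, draw $\TTh_j$ from the current posterior of $\theta_*$.
\item At each time $t$ with $2^{j-1}\le t<2^j$, play $a_t=\pi_{\TTh_j}(x_t)$.
\end{enumerate}}}
\caption{The DS-PSRL algorithm of \citet{TWAV}, written by episodes.}
\label{fig:alg}
\end{figure}

Figure~\ref{fig:alg} recalls the algorithm. Fix a horizon $T\ge2$, and let $\log$ denote the logarithm to base two. The first $T$ steps meet $m=1+\lfloor\log T\rfloor$ episodes. The first $j$ episodes have $2^j-1$ steps in all, so the quantity $N_j$ of the original paper, which is one more than this count, equals $2^j$. The two assumptions of that paper read as follows.

\begin{ass}[Lipschitz Dynamics]
\label{ass:lip}
For some constant $C$ and all $x,a,\theta,\theta'$,
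\[
\|P(\cdot\,|\,x,a,\theta)-P(\cdot\,|\,x,a,\theta')\|_1\le C|\theta-\theta'|.
\]
\end{ass}

\begin{ass}[Concentrating Posterior]
\label{ass:conc}
For some constant $C'$ and all $j\le m$,
\[
\EE{N_{j-1}|\theta_*-\TTh_j|^2}\le C'\log T.
\]
\end{ass}

\begin{thm}
\label{thm:main}
If \ref{ass:lip} and \ref{ass:conc} hold, then DS-PSRL satisfies
\[
R_T\ \le\ H(1+\log T)+(2+\sqrt2)\,CH\sqrt{C'\,T\log T}.
\]
In particular, $R_T=\widetilde O(C\sqrt{C'T})$.
\end{thm}

The last statement is Theorem 1 of \citet{TWAV}. As in that paper, $\widetilde O$ suppresses $H$, logarithmic factors and the additive logarithmic term. Their explicit bound has the same first term, and its second term is $CH\sqrt{2C'T}\,\log T$.

\section{Analysis}
\label{sec:analysis}

During an episode, the algorithm runs the optimal policy of one model inside another. The following lemma bounds the cost of doing so. Appendix~\ref{app:wrong} proves it directly from \eqref{eq:bellman}.

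\begin{lemma}[Cost of a Wrong Model]
\label{lem:wrong}
Assume \ref{ass:lip}, and fix nonrandom $\theta,\theta_*\in\Theta$. If $\pi_\theta$ is run for $n$ steps in model $\theta_*$, from any initial state, then
\[
\EE{\sum_{t=1}^n\big(\ell(x_t,a_t)-J(\theta_*)\big)}\le H+nCH\,|\theta_*-\theta|.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Up to time $T$, episode $j$ has a nonrandom number $M_j\le 2^{j-1}=N_{j-1}$ of steps. Apply Lemma~\ref{lem:wrong} conditionally on $\theta_*$, $\TTh_j$ and the history at the start of the episode. The episode then contributes to $R_T$ at most
\begin{equation}
\label{eq:episode}
H+CH\,M_j\,\EE{|\theta_*-\TTh_j|}\ \le\ H+CH\sqrt{M_j\,C'\log T},
\end{equation}
by Jensen's inequality and \ref{ass:conc}. Since $2^{m-1}\le T$,
\[
\sum_{j=1}^m\sqrt{M_j}\ \le\ \sqrt T\,\sum_{k\ge0}2^{-k/2}=(2+\sqrt2)\sqrt T .
\]
Summing \eqref{eq:episode} over the $m\le1+\log T$ episodes gives the theorem.
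\end{proof}

Nothing is lost at small horizons. Summing \eqref{eq:episode} with the bound $\sum_j\sqrt{M_j}\le\sqrt{mT}\le\sqrt{2T\log T}$ instead recovers the explicit bound of \citet{TWAV}, with the same constants.

\section{Multiple Parameters and Inexact Sampling}
\label{sec:multi}

The proof never uses the fact that $\theta$ is a scalar. Theorem~\ref{thm:main} therefore holds on any metric parameter space, with the metric in place of $|\theta-\theta'|$ in both assumptions.

The proof also uses the law of $\TTh_j$ only through \ref{ass:conc}. The same bound thus holds when $\TTh_j$ is an approximate posterior sample or a point estimate computed from past data, provided that \ref{ass:conc} holds for that rule. If \ref{ass:conc} holds conditionally on a value of $\theta_*$, so does the regret bound.

This explains why the posterior sampling lemma can be dropped. Its usual role is to stand in for optimism when parts of the model may remain unexplored. Assumption~\ref{ass:conc} already guarantees that the whole parameter is learned.

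\section{Application to Sequential Recommendations}
\label{sec:poi}

\citet[Section 6]{TWAV} verify their assumptions in the following model. The state $X$ is the list of items that a user has visited. Without a recommendation, the next item has a known law $P(\cdot\,|\,X)$. If item $a$ is recommended and $p=P(a\,|\,X)$, then the next item $s$ has law
\begin{equation}
\label{eq:poi}
P(s\,|\,X,a,\theta)=
\begin{cases}
p^{1/\theta}, & s=a,\\
(1-p^{1/\theta})\,P(s\,|\,X)/(1-p), & s\ne a.
\end{cases}
\end{equation}
Their proof of concentration takes $\Theta$ to be finite, and combines likelihood ratios, the inequalities of Pinsker and Azuma, and a union bound. A variance computation suffices, and it allows infinite $\Theta$.

\begin{lemma}
\label{lem:poi}
In model \eqref{eq:poi}, suppose that $\Theta\subseteq[1,b]$ and that $0<\delta\le P(s\,|\,X)\le1-\delta$ for all $s$ and $X$. Put $c=\delta(1-\delta)/b^2$. Then \ref{ass:lip} holds with $C=2/e$, and for every prior and every $j$,
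\[
\EE{N_{j-1}|\theta_*-\TTh_j|^2}\le 1/c^2.
\]
\end{lemma}

The constant $2/e$ is from Lemma 5 of \citet{TWAV}. Appendix~\ref{app:poi} proves both claims. Under the standing hypothesis \eqref{eq:bellman}, Theorem~\ref{thm:main} with $C'\log T=1/c^2$ now gives
\[
R_T\le H(1+\log T)+3H\sqrt T/c .
\]
The constant $c$ involves neither the prior, nor the number of parameters, nor the gaps between them.

\section{Summary and Conclusions}

The regret bound for DS-PSRL follows from one comparison of two fixed MDPs and a geometric sum. Of the original proof we retain the Bellman equation, telescoping, the $L^1$ estimate for the kernels and one use of Jensen's inequality. The posterior sampling lemma, the imaginary transitions, the switching decomposition, the Cauchy--Schwarz step across time and the reweighting of errors are all unnecessary. The shorter argument also saves a factor of order $\sqrt{\log T}$.

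\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori and Szepesv\'ari(2015)]{AS}
Y.~Abbasi-Yadkori and C.~Szepesv\'ari. Bayesian optimal control of smoothly parameterized systems. In \emph{UAI}, 2015.

\bibitem[Dai and Walter(2019)]{DW}
F.~Z. Dai and M.~R. Walter. Maximum expected hitting cost of a Markov decision process and informativeness of rewards. arXiv:1907.02114, 2019.

\bibitem[Jafarnia-Jahromi et~al.(2021)]{JJN}
M.~Jafarnia-Jahromi, R.~Jain, and A.~Nayyar. Online learning for unknown partially observable MDPs. arXiv:2102.12661, 2021.

\bibitem[Karbasi et~al.(2023)]{Karbasi}
A.~Karbasi, N.~L. Kuang, Y.-A. Ma, and S.~Mitra. Langevin Thompson sampling with logarithmic communication: Bandits and reinforcement learning. arXiv:2306.08803, 2023.

\bibitem[Kearns and Singh(2002)]{KS}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49, 2002.

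\bibitem[Mandl(1974)]{Mandl}
P.~Mandl. Estimation and control in Markov chains. \emph{Advances in Applied Probability}, 6, 1974.

\bibitem[Ng et~al.(1999)]{Ng}
A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In \emph{ICML}, 1999.

\bibitem[Odoni(1969)]{Odoni}
A.~R. Odoni. On finding the maximal gain for Markov decision processes. \emph{Operations Research}, 17, 1969.

\bibitem[Ortner et~al.(2014)]{OMR}
R.~Ortner, O.-A. Maillard, and D.~Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. arXiv:1405.2652, 2014.

\bibitem[Osband et~al.(2013)]{ORV}
I.~Osband, D.~Russo, and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. In \emph{NIPS}, 2013.

\bibitem[Osband and Van Roy(2016)]{OV}
I.~Osband and B.~Van Roy. Posterior sampling for reinforcement learning without episodes. arXiv:1608.02731, 2016.

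\bibitem[Ouyang et~al.(2017)]{Ouyang}
Y.~Ouyang, M.~Gagrani, A.~Nayyar, and R.~Jain. Learning unknown Markov decision processes: A Thompson sampling approach. In \emph{NIPS}, 2017.

\bibitem[Strens(2000)]{Strens}
M.~Strens. A Bayesian framework for reinforcement learning. In \emph{ICML}, 2000.

\bibitem[Theocharous et~al.(2017)]{TWAV}
G.~Theocharous, Z.~Wen, Y.~Abbasi-Yadkori, and N.~Vlassis. Posterior sampling for large scale reinforcement learning. arXiv:1711.07979, 2017. Published as \emph{Scalar posterior sampling with applications}, NeurIPS, 2018.

\bibitem[Theocharous et~al.(2020)]{Survey}
G.~Theocharous, Y.~Chandak, P.~S. Thomas, and F.~de~Nijs. Reinforcement learning for strategic recommendations. arXiv:2009.07346, 2020.

\bibitem[Thompson(1933)]{Thompson}
W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

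\bibitem[Zhou et~al.(2024)]{ZSY}
Y.~Zhou, Y.~Song, and S.~Y\"uksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116, 2024.

\bibitem[Zurek and Chen(2024)]{ZC}
M.~Zurek and Y.~Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616, 2024.

\end{thebibliography}

\appendix
\begin{center}
{\Large\bf Appendices}
\end{center}

\section{Proof of Lemma~\ref{lem:wrong}}
\label{app:wrong}

\begin{proof}
Put $h=h_\theta$ and $\varepsilon=\frac12CH|\theta_*-\theta|$, and define the shaped loss
\[
g(x,a)=\ell(x,a)+P_{\theta_*}h(x,a)-h(x).
\]
Since $|h-H/2|\le H/2$, Assumption~\ref{ass:lip} gives $|P_{\theta_*}h-P_\theta h|=|(P_{\theta_*}-P_\theta)(h-H/2)|\le\varepsilon$. So by \eqref{eq:bellman}, for all $x$ and $a$,
\[
g(x,a)\ge J(\theta)-\varepsilon
\qquad\text{and}\qquad
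g(x,\pi_\theta(x))\le J(\theta)+\varepsilon .
\]
Under any policy in model $\theta_*$ we have $\EE{P_{\theta_*}h(x_t,a_t)}=\EE{h(x_{t+1})}$, and hence
\[
\EE{\sum_{t=1}^n(g-\ell)(x_t,a_t)}=\EE{h(x_{n+1})-h(x_1)}\in[-H,H].
\]
In model $\theta_*$, the expected $n$-step loss of $\pi_{\theta_*}$ is therefore at least $n(J(\theta)-\varepsilon)-H$ for every $n$, which gives $J(\theta_*)\ge J(\theta)-\varepsilon$. Likewise, the expected $n$-step loss of $\pi_\theta$ is at most
\[
n(J(\theta)+\varepsilon)+H\ \le\ nJ(\theta_*)+2n\varepsilon+H. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:poi}}
\label{app:poi}

This lemma is used only for the application in Section~\ref{sec:poi}.

\begin{proof}
For $p\in[\delta,1-\delta]$ and $\theta\in[1,b]$, put $u=p^{1/\theta}$. Using $u\ge p$, $\ln(1/p)\ge1-p$ and $u\ln(1/u)\le1/e$, we get
\begin{equation}
\label{eq:slope}
c\ \le\ \frac{u\ln(1/p)}{\theta^2}=\frac{\partial u}{\partial\theta}=\frac{u\ln(1/u)}{\theta}\ \le\ \frac1e .
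\end{equation}
The laws \eqref{eq:poi} for $\theta$ and $\theta'$ are at $L^1$ distance $2|p^{1/\theta}-p^{1/\theta'}|$. So \ref{ass:lip} holds with $C=2/e$.

For $j=1$, the second claim follows from $N_0=1$ and $|\theta_*-\TTh_1|\le b\le1/c$. Now let $j\ge2$. The history $\cF$ just before the draw of $\TTh_j$ contains $n=N_{j-1}-1\ge1$ transitions. Let $p_t$ be the value of $p$ at time $t$, let $Z$ count the recommendations followed in these $n$ steps, and put
\[
U=\sum_{t=1}^n p_t^{1/\theta_*}-Z,\qquad V=\sum_{t=1}^n p_t^{1/\TTh_j}-Z .
\]
With respect to the history enlarged by $\theta_*$, the variable $U$ is a sum of $n$ martingale differences, each of conditional variance at most $1/4$. Hence $\EE{U^2}\le n/4$.

Given $\cF$, the numbers $p_t$ and $Z$ are fixed, while $\theta_*$ and $\TTh_j$ are independent with the same law. So $U$ and $V$ are also conditionally independent with the same law. By \eqref{eq:slope}, $|U-V|\ge cn|\theta_*-\TTh_j|$. The standard formula for a variance in terms of two independent copies now gives
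\[
c^2n^2\,\EE{|\theta_*-\TTh_j|^2}\le\EE{(U-V)^2}=2\,\EE{\operatorname{Var}(U\,|\,\cF)}\le2\,\EE{U^2}\le\frac n2 .
\]
Since $N_{j-1}=n+1\le2n$, the claim follows.
\end{proof}

\end{document}
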